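\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{farkas}{Farkas' lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Val}{\mathsf{Val}}
\newcommand{\SwapReg}{\mathsf{SwapReg}}
\newcommand{\LinSwapReg}{\mathsf{LinSwapReg}}
\newcommand{\PolySwapReg}{\mathsf{PolySwapReg}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{Capping the Optimizer in Bayesian Games, One Round at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit repeated games between a learner and a strategic optimizer.
Mansour, Mohri, Schneider and Sivan showed that in Bayesian games, and more
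generally in polytope games, a learner with low polytope swap regret holds the
optimizer to the Stackelberg value. We give a short proof. By Farkas' lemma,
the optimizer's excess payoff in any one round is at most a fixed nonnegative
combination of the learner's gains from swapping actions in that round. The
theorem is the sum of these inequalities. The proof involves no averaged
strategies, limits or non-degeneracy assumptions, and it bounds the total
excess by a game-dependent constant times the regret.
\end{abstract}

\section{Introduction}

Why is a learner with low swap regret hard to exploit? Its guarantee concerns
only its own payoffs. Yet this guarantee limits the payoff of any opponent (the
``optimizer''), whose utility the learner never sees. Over $T$ rounds of a game
$G$, the optimizer collects at most $\Val(G)T+o(T)$, where $\Val(G)$ is the
Stackelberg value of the one-shot game.

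For bimatrix games this result is due to \citet{deng2019}. \citet{mansour2022}
extended it to Bayesian games, where the learner has a private type, and
further to polytope games. They introduced \emph{polytope swap regret} for this
purpose. Their main theorem on these games (Theorem~6 in their paper) says that
every algorithm with low polytope swap regret caps the optimizer at
$\Val(G)T+o(T)$.

\paragraph{Questions.}
The usual argument for such a cap has three stages. First, for each action of
the learner, one averages the optimizer's strategies over the rounds in which
that action was played. Second, one deduces from the regret bound that the
actions are, on average, approximate best responses to these strategies. Third,
one shows that approximate best responses are not much better for the optimizer
than exact ones. The last stage is delicate because best responses are
discontinuous, and it calls for a limiting or perturbation argument. Are these
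stages needed? Can the two players' payoffs be compared directly, within a
single round?

\subsection{Our Results}

We show that they can. In every game there are fixed numbers
$\lambda_{vw}\ge 0$, indexed by pairs of pure strategies of the learner, such
that whatever the optimizer plays,
\[
(\text{optimizer's payoff against } v)-\Val(G)\;\le\;
\sum_w \lambda_{vw}\cdot(\text{learner's gain from replacing $v$ by $w$}).
\]
This is a finite linear system in $\lambda$. A certificate of its infeasibility
would be a commitment that earns more than $\Val(G)$, so the system is feasible
(Lemma~\ref{lem:round}). Summed over the rounds, the left side becomes the
optimizer's total excess and each gain on the right is bounded by the regret
(Theorem~\ref{thm:main}).

None of the three stages remains. The only tool is Farkas' lemma, and
Appendix~\ref{app:farkas} proves even that, in a few lines of linear algebra.
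We obtain the theorem for all polytope games, with $o(T)$ sharpened to
$K(G)\cdot\PolySwapReg$ on every sequence of play.

\citet{mansour2022} also prove two necessity results: a learner that caps the
optimizer must have low swap regret in standard games, and low linear swap
regret in polytope games (their Theorems~3 and~5). For completeness,
Section~\ref{sec:necessity} gives streamlined proofs of both. The idea behind
those two proofs is theirs, and Section~\ref{sec:main} does not depend on them.

\subsection{Related Work}

The $\lambda_{vw}$ are dual variables for the linear programs that compute
optimal commitments \citep{conitzer2006,conitzer2011}. The use of multipliers
on incentive constraints as weights on deviations comes from the theory of
correlated equilibrium \citep{hart1989,nau1990,myerson1997}. Our contribution
is to apply these multipliers round by round, in place of the analysis of
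averaged play. Appendix~\ref{app:related} compares the result with earlier
proofs.

\section{Model and preliminaries}

\paragraph{Notation}
Throughout, $[N]=\{1,\dots,N\}$, and $\Delta(S)$ is the probability simplex on
a finite set $S$. Polytopes are bounded and nonempty. Inequalities between
vectors hold coordinatewise. The model is that of \citet{mansour2022}.

\subsection{Games and equilibria}

Fix a polytope $\cP\subseteq[-1,1]^d$ with vertex set $\cV$. A
\emph{$\cP$-game} $G$ is given by a polytope
$\cQ\subseteq[-1,1]^d\times[-1,1]^d$. The learner chooses $x\in\cP$ and the
optimizer chooses $(r,s)\in\cQ$. They earn $\ip{r}{x}$ and $\ip{s}{x}$
respectively. A point $x\in\cP$ is a \emph{best response} to $(r,s)$ if
$\ip{r}{w-x}\le0$ for all $w\in\cV$, or equivalently for all $w\in\cP$. The
\emph{Stackelberg value} is
\[
\Val(G)=\max\{\ip{s}{x} : (r,s)\in\cQ,\ x\text{ is a best response to }(r,s)\}.
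\]

In a \emph{Bayesian game}, the learner privately observes a type $c\in[C]$,
drawn with probability $p_c$. Actions $i$ of the optimizer and $j\in[N]$ of the
learner give them payoffs $u_O(i,j,c)$ and $u_L(i,j,c)$ in $[-1,1]$. This is
the $\cP$-game in which $\cP=\Delta([N])^C$ and $\cQ$ is the convex hull of the
finitely many points $(r_i,s_i)$ with $(r_i)_{j,c}=p_c\,u_L(i,j,c)$ and
$(s_i)_{j,c}=p_c\,u_O(i,j,c)$. A \emph{standard game} is the case $C=1$.

\subsection{Learning algorithms and swap regret}

An \emph{instance} is a sequence of reward vectors $r^1,\dots,r^T\in[-1,1]^d$.
A \emph{$\cP$-learning algorithm} chooses $x^t\in\cP$ deterministically after
seeing $r^1,\dots,r^{t-1}$. In a repeated game, $r^t$ is the first component of
the optimizer's action $(r^t,s^t)$.

A \emph{vertex decomposition} of $x^t$ is a distribution $\rho^t\in\Delta(\cV)$
with $\sum_v\rho^t_v\,v=x^t$. The \emph{polytope swap regret} is
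\begin{equation}\label{eq:psr}
\PolySwapReg=\min_{\rho^1,\dots,\rho^T}\ \max_{\pi:\cV\to\cV}\
\sum_{t=1}^T\sum_{v\in\cV}\rho^t_v\,\ip{r^t}{\pi(v)-v},
\end{equation}
where each $\rho^t$ ranges over the vertex decompositions of $x^t$. For
$\cP=\Delta([N])$ it is the ordinary \emph{swap regret},
\begin{equation}\label{eq:sr}
\SwapReg=\sum_{i=1}^N\ \max_{j\in[N]}\ \sum_{t=1}^T x^t_i\,(r^t_j-r^t_i).
\end{equation}
The \emph{linear swap regret} is $\LinSwapReg=\max_M\sum_t\ip{r^t}{Mx^t-x^t}$,
where $M$ ranges over the linear maps with $M\cP\subseteq\cP$. An algorithm has
\emph{low} regret of a given kind if its worst-case regret over instances of
length $T$ is $o(T)$, with $\cP$ held fixed.

\subsection{Linear inequalities}

We use the following textbook form of the lemma of \citet{farkas1902}.

\begin{farkas}
Let $A\in\mathbb{R}^{m\times n}$ and $b\in\mathbb{R}^m$. Either $A\lambda\ge b$
for some $\lambda\ge0$, or there is an $\alpha\in\Delta([m])$ with
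$\alpha^\top A\le0$ and $\alpha^\top b>0$.
\end{farkas}

\section{Polytope swap regret}\label{sec:main}

We start with the inequality for a single round.

\begin{lemma}\label{lem:round}
For every $\cP$-game $G$ there are numbers $\lambda_{vw}\ge0$, for $v,w\in\cV$,
such that
\begin{equation}\label{eq:round}
\ip{s}{v}-\Val(G)\le\sum_{w\in\cV}\lambda_{vw}\,\ip{r}{w-v}
\qquad\text{for all } v\in\cV \text{ and } (r,s)\in\cQ.
\end{equation}
\end{lemma}

\begin{proof}
Fix $v$. It suffices to satisfy \eqref{eq:round} at the vertices $(r_i,s_i)$ of
$\cQ$. This is the system $A\lambda\ge b$ with $A_{iw}=\ip{r_i}{w-v}$ and
$b_i=\ip{s_i}{v}-\Val(G)$. If it had no solution $\lambda\ge0$, Farkas' lemma
would give a point $(r,s)=\sum_i\alpha_i(r_i,s_i)\in\cQ$ with
$\ip{r}{w-v}\le0$ for all $w\in\cV$ and $\ip{s}{v}>\Val(G)$. Then $v$ would be
a best response to $(r,s)$ that pays the optimizer more than $\Val(G)$, which
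is impossible.
\end{proof}

Summing over the rounds gives the main theorem.

\begin{theorem}\label{thm:main}
For every $\cP$-game $G$ there is a constant $K=K(G)\ge0$ such that, for every
$T$ and all actions $(r^t,s^t)\in\cQ$ and $x^t\in\cP$,
\[
\sum_{t=1}^T\ip{s^t}{x^t}\le\Val(G)\,T+K\cdot\PolySwapReg.
\]
In particular, against a $\cP$-learning algorithm with low polytope swap
regret, the optimizer earns at most $\Val(G)T+o(T)$.
\end{theorem}

\begin{proof}
Let $K=\sum_{v,w}\lambda_{vw}$, and let $\rho^1,\dots,\rho^T$ attain the
minimum in \eqref{eq:psr}. Apply \eqref{eq:round} to $(r^t,s^t)$, multiply by
$\rho^t_v$, and sum over $t$ and $v$:
\[
\sum_{t=1}^T\ip{s^t}{x^t}-\Val(G)\,T
\;\le\;\sum_{v,w}\lambda_{vw}\sum_{t=1}^T\rho^t_v\,\ip{r^t}{w-v}
\;\le\;K\cdot\PolySwapReg.
\]
The last step holds because the inner sum is the sum in \eqref{eq:psr} for the
map $\pi$ that sends $v$ to $w$ and fixes every other vertex.
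\end{proof}

\begin{remark}\label{rem:constant}
The constant has to depend on $G$. Take $\cP=\Delta([2])$ and $0<\delta\le1$,
and let the optimizer's actions be $r=(a,0)$, $s=(0,1)$ for $a\in[\delta,1]$.
Then $\Val(G)=0$. If $a=\delta$ and the learner plays its second action in
every round, the optimizer earns $T$ and the regret is $\delta T$. Hence
$K\ge1/\delta$.
\end{remark}

\section{Standard games and linear swap regret}\label{sec:necessity}

Lemma~\ref{lem:round} says that the optimizer's excess payoff is always
dominated by some of the learner's gains from swapping. In the other direction,
\citet{mansour2022} build games that pay the optimizer exactly such a gain. A
best response leaves nothing to gain, so these games have Stackelberg value at
most zero. In standard games, swaps of a single action are enough.

\begin{theorem}\label{thm:standard}
If a $\Delta([N])$-learning algorithm $\cA$ does not have low swap regret, then
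in some standard game $G$ the optimizer can earn $\Val(G)T+\Omega(T)$ against
$\cA$ for infinitely many $T$.
\end{theorem}

\begin{proof}
There is a $\gamma>0$ such that, for infinitely many $T$, some instance has
$\SwapReg\ge\gamma T$. By \eqref{eq:sr} and the pigeonhole principle, one pair
$(i,j)$ satisfies $\sum_t x^t_i(r^t_j-r^t_i)\ge\gamma T/N$ on infinitely many
of these instances. Let the optimizer choose any $r\in[-1,1]^N$ and receive
$x_i(r_j-r_i)/2$. This is a standard game $G$ whose pure optimizer actions are
the $2^N$ corners of the cube. A best response with $x_i>0$ has $r_j\le r_i$,
so $\Val(G)\le0$. Replaying the instances earns at least $\gamma T/(2N)$.
\end{proof}

For a general polytope we use a linear map in place of the
pair.\footnote{\citet{mansour2022} choose this map among the vertices of
$\{M:M\cP\subseteq\cP\}$. That set contains lines when $\cP$ does not span
$\mathbb{R}^d$, as in Bayesian games with $C\ge2$, so one must first restrict
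to the span of $\cP$. The proof here needs no description of the set.}

\begin{theorem}\label{thm:linear}
If a $\cP$-learning algorithm $\cA$ does not have low linear swap regret, then
in some $\cP$-game $G$ the optimizer can earn $\Val(G)T+\Omega(T)$ against
$\cA$ for infinitely many $T$.
\end{theorem}

\begin{proof}
There is a $\gamma>0$ such that, for infinitely many $T$, some instance and
some linear map $M_T$ with $M_T\cP\subseteq\cP$ satisfy
$\sum_t\ip{r^t}{M_Tx^t-x^t}\ge\gamma T$. The tuples $(M_Tv)_{v\in\cV}$ lie in
the bounded set $\cP^{\cV}$. By the pigeonhole principle, one of the maps, say
$M$, satisfies $\max_{v\in\cV}\|M_Tv-Mv\|_1\le\gamma/2$ for infinitely many
$T$. By convexity the same bound holds throughout $\cP$, so
$\sum_t\ip{r^t}{Mx^t-x^t}\ge\gamma T/2$ for these $T$.

Let $\cQ=\{(r,(M-I)^\top r/B):r\in[-1,1]^d\}$, with $B>0$ large enough that
$\cQ\subseteq[-1,1]^{2d}$. The optimizer's payoff is $\ip{r}{Mx-x}/B$. Since
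$Mx\in\cP$, this is nonpositive at a best response, so $\Val(G)\le0$. Replaying
the instances earns at least $\gamma T/(2B)$.
\end{proof}

\appendix

\section{Related Work}\label{app:related}

The proofs of \citet[Theorem~6]{deng2019} and \citet[Theorem~6]{mansour2022}
both average the optimizer's play conditionally on the learner's action. In
their arXiv versions, both need a further argument at the third stage. The
first concludes that the actions which are not best responses to their
conditional averages have total weight $o(T)$, using a gap that depends on the
sequence of play. The second ends by using that replacing each action with a
best response to its conditional average costs the optimizer only $o(T)$.

Neither statement follows from low swap regret. In the game of
Remark~\ref{rem:constant}, allow $a\in[-1,1]$, let the optimizer play $a=1/T$,
and let the learner play its second action throughout. The swap regret is $1$.
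Yet all the weight is on an action that is not a best response, and replacing
it costs the optimizer $T$. The theorems themselves are unaffected (here
$\Val(G)=1$), and a compactness argument completes both proofs. The proof in
Section~\ref{sec:main} never has to decide which of the played actions are best
responses, so the issue does not arise.

Later treatments also work with averaged play or approximate best responses.
\citet{brown2023} identify the Stackelberg value with the optimizer's best
payoff over joint distributions with zero swap regret, as in
\citet{vonstengel2010} and \citet{conitzer2011}, and pass to the limit of
empirical play. \citet[Section~6.3]{hartline2026} uses a Stackelberg value that
allows the learner some regret, and studies it as that regret vanishes.
\citet{lin2024} obtain a bound linear in the swap regret, assuming that each
action of the learner can be made a best response with a positive margin.
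\citet{arunachaleswaran2025} treat polytope games through the set of limiting
average profiles that an algorithm permits. They show that a weaker notion,
profile swap regret, characterizes the cap when the action sets and the
learner's utility are fixed, and they also give quantitative bounds. Our claim
of novelty therefore concerns the proof of Theorem~\ref{thm:main} rather than
its rate.

The converse of Theorem~\ref{thm:main}, which \citet{mansour2022} left open, is
addressed by \citet{rubinstein2024} for Bayesian games with no negligible type,
using the minimax theorem, and by \citet{arunachaleswaran2025} for polytope
games. Duality also appears in the work of \citet{fikioris2026} on learners
with budgets, where the multiplier belongs to the budget constraint.

\section{Omitted proofs}\label{app:farkas}

\subsection{Proof of Farkas' lemma}

The following induction is known; see \citet{bartl2012}.

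\begin{proof}
We claim that if $f,g_1,\dots,g_k$ are linear forms on a real vector space, and
$f\le0$ wherever all $g_j\le0$, then $f$ is a nonnegative combination of the
$g_j$. For $k=0$ the hypothesis forces $f=0$. Let $k\ge1$. If the hypothesis
holds without $g_k$, induction applies. Otherwise some $z$ has $f(z)>0$ and
$g_j(z)\le0$ for all $j<k$. Then $g_k(z)>0$, and we scale $z$ so that
$g_k(z)=1$. By induction, applied on the space $\ker g_k$, there are
$\lambda_j\ge0$ such that $h=f-\sum_{j<k}\lambda_jg_j$ vanishes on $\ker g_k$.
Thus $h=h(z)\,g_k$ with $h(z)\ge f(z)>0$, which proves the claim.

Now suppose that the second alternative of the lemma fails. By scaling, the
claim applies to $f(\alpha)=\alpha^\top b$ and the forms $(\alpha^\top A)_j$
and $-\alpha_i$ on $\mathbb{R}^m$. It gives $b=A\lambda-\mu$ with
$\lambda,\mu\ge0$, so $A\lambda\ge b$.
\end{proof}

\end{document}
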